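# Differentially Private Markov Chain Models with Optimal Stationary Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain models built from user data are often consulted for their long-run behavior. Standard private methods perturb each row of the transition matrix separately, and these perturbations can accumulate in the stationary distribution. We determine how much of this error is unavoidable. Suppose there are $n$ states and each feasible transition has been observed at least $m$ times. We give a polynomial-time $(\epsilon,\delta)$-differentially private mechanism that, once $m\ge C\log^7(n/\delta)/\epsilon$, outputs a Markov chain whose transition probabilities and stationary probabilities all have relative error
$$O\!\left(\frac{\log^{3/2}n\,\sqrt{\log(1/\delta)}}{\epsilon m}\right).$$
The bound holds for every irreducible chain, whatever its mixing time or smallest stationary probability, and it extends to the spectral gap. For standard privacy parameters it is optimal up to a constant factor. By contrast, every mechanism that privatizes rows separately has worst-case error $\Omega(\min\{1,\sqrt n/(\epsilon m)\})$, even in total variation.

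## 1 INTRODUCTION

Models of travel, browsing, and household activity are commonly obtained by counting the transitions that people make between states. Each counted transition is part of someone's behavior, so a published model should satisfy differential privacy [Dwork et al., 2006]. It should also remain useful for predicting where the system spends its time and how quickly it settles.

Benvenuti et al. [2026] formulated this problem. They privatize each row of the empirical transition matrix with a Dirichlet mechanism, and then bound the changes in the stationary distribution and in an ergodicity coefficient. Their stationary bound contains a condition number of the chain, which can be arbitrarily large. This raises the question of whether slowly mixing chains are inherently difficult to release, or whether the difficulty comes from how the noise is added.

In this paper, we show that it comes from how the noise is added. For fixed privacy parameters, any method that treats the rows separately needs $\Omega(\sqrt n)$ observations per transition in the worst case, while polylogarithmically many suffice when the noise is coordinated. Above that threshold we find the optimal error: releasing the stationary distribution of an arbitrary chain is, up to a constant, no harder than doing so for a chain on a path.

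On a path, the logarithms of the stationary probabilities are prefix sums, which can be released with a fixed binary tree. In general they are nonlinear functions of the data, and the data also determine which states influence which others. We therefore select a hierarchy of states privately. The stationary values at each level are predicted from noisy values at the level above. The hierarchy is chosen so that one record has bounded total influence on each level's predictions.

Our contributions are the following:

- We develop a mechanism for releasing positive solutions of a class of linear systems with small relative error (Theorem 1).
- We use it to release a Markov chain with accurate transition and stationary probabilities, without any mixing assumption (Theorem 2).
- We show that this chain has an accurate convergence rate, and we also release passage times and discounted values (Corollaries 1 and 2).
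- We prove that the stationary error is optimal, and that row-by-row privatization cannot approach it (Theorems 3 and 4).

**Related Work** The Dirichlet mechanism is due to Gohari et al. [2021] and was applied to stochastic matrices by Fallin et al. [2023] and Benvenuti et al. [2026]. Gupta et al. [2026] obtain near-optimal rates for privately learning a transition matrix in row-wise $\ell_1$ error. Their item-level estimator adds independent noise to the counts, so Theorem 4 applies to it. Entrywise perturbation theory [O'Cinneide, 1993; Thiede et al., 2015] shows that one record changes each log-stationary probability by $O(1/m)$. The Gaussian mechanism then gives error $\tilde O(\sqrt n/(\epsilon m))$, and we know of no earlier general bound with a smaller power of $n$.

Our hierarchy generalizes the binary tree mechanism [Dwork et al., 2010; Chan et al., 2011] and the mechanism for distances on a public tree of Sealfon [2016]. The closest work in method is on private shortest-path distances, where Fan et al. [2026] and Tofighi Mohammadi and Ebrahimi [2026] privately select heavily used edges to reduce joint sensitivity. They treat all-pairs distances, for which the error is polynomial. Our selection rules are different, and they draw on private set cover [Gupta et al., 2010], multiplicative weights, and the existence argument for stable lotteries [Cheng et al., 2020]. Theorem 3 is a reduction to the lower bound of Harrison and Leeman [2026]; see also Bairaktari et al. [2026]. Theorem 4 adapts the square-root barrier for locally private summation [Beimel et al., 2008].

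**Notation** Logarithms are natural unless marked otherwise. The constants $c,C$ and those in $O(\cdot)$ are absolute. For positive vectors, $d(x,y)=\max_i|\log(x_i/y_i)|$ is the *relative error*. For matrices with a common support, the maximum runs over that support. We write $\lambda(B)=\sum_{u\in B}\lambda(u)$ and $x_+=\max\{x,0\}$. A prime marks a quantity computed from an adjacent database.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Databases and Markov Chains

Fix a public set $V$ of $n\ge3$ states and a public, strongly connected set $\mathcal E\subseteq V\times V$ of feasible transitions. Loops are allowed. A database $D$ is a finite multiset of feasible transitions, and $D_e$ is the number of copies of $e$. Fix also a public integer $m\ge1$.

**Assumption 1.** Every $e\in\mathcal E$ has $D_e\ge m$.

This is a quantitative form of Assumption 6 of Benvenuti et al. [2026], and $m$ corresponds to their lower bound $\eta N$ on a count. Define
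$$w_e=\max\{D_e,m\},\qquad w_u=\sum_v w_{uv},\qquad P(u,v)=w_{uv}/w_u,$$
with $w=0$ off $\mathcal E$. Let $\pi$ be the stationary distribution of $P$. Under Assumption 1, $P$ is the empirical transition matrix. Our privacy guarantees hold for all databases, whether or not the assumption is met.

**Example 1 (A Corridor).** Let $V=\{0,\dots,n-1\}$, where a user may stay in place or move to a neighboring state. Given bits $x_0,\dots,x_{n-2}$, put $m+x_i$ records on $(i,i+1)$ and $m$ on $(i+1,i)$. Add loops until each row has $3m+1$ records. Detailed balance gives
$$\log\frac{\pi(j)}{\pi(0)}=\log\Big(1+\frac1m\Big)\sum_{i<j}x_i. \tag{1}$$
Errors made in separate rows therefore add up along the corridor. △

### 2.2 Differential Privacy

**Definition 1 (Adjacency).** Databases $D,D'$ are adjacent if $\sum_e|D_e-D'_e|\le2$. This covers adding, removing, or replacing one record.

**Definition 2 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(D)\in B)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in B)+\delta$ for all adjacent $D,D'$ and all measurable $B$.

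Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

### 2.3 Problem Statements

**Problem 1.** Privately release the positive solution of a data-dependent linear system, with relative error independent of its conditioning.

**Problem 2.** Privately release a Markov chain whose transition and stationary probabilities all have small relative error.

**Problem 3.** Bound the change in the convergence rate.

**Problem 4.** Find the smallest possible stationary error, and decide whether privatizing rows separately can attain it.

## 3 DIFFERENTIAL PRIVACY FOR POSITIVE LINEAR SYSTEMS

This section solves Problem 1. All proofs are in the Supplementary Material.

### 3.1 Stable Systems

Fix a root $s\in V$. A *system* assigns to each database a nonnegative matrix $A$, with rows indexed by $V\setminus\{s\}$ and columns by $V$. We require that $s$ be reachable from every state along positive entries, and that
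$$q(s)=1,\qquad q(v)=\sum_uA(v,u)q(u)\quad(v\ne s)$$
have a positive solution $q$.

The *true walk* moves from $v$ to $u$ with probability $A(v,u)q(u)/q(v)$ until it is absorbed at $s$. We write $\bar{\mathbb P}_v$ and $\bar{\mathbb E}_v$ for its law and expectation from $v$. For $S\ni s$, let $X_S$ be the state at which a walk enters $S$. Let $R_S$ be the set of states visited strictly before then.

Given values $y$ on $S$, let $f=\operatorname{Ext}(S,y)$ solve $f=y$ on $S$ and $f=Af$ off $S$. Since $f/q$ must be harmonic for the true walk off $S$, the solution exists, is unique, and equals
$$f(v)=q(v)\,\bar{\mathbb E}_v\big[y(X_S)/q(X_S)\big]. \tag{2}$$
In particular, extension does not amplify relative errors in $y$.

**Definition 3 (Stable System).** A system is $\Delta$-stable if, for all adjacent databases:

1. $A$ and $A'$ differ in at most four rows;
2. $e^{-\Delta}\operatorname{Ext}(S,y)\le\operatorname{Ext}'(S,y)\le e^{\Delta}\operatorname{Ext}(S,y)$ for all $S\ni s$ and $y\ge0$.

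For $y>0$, the *pinned walk* of $(S,y)$ moves from $v$ to $u$ with probability $A(v,u)f(u)/f(v)$ and stops on entering $S$. We write $\mathbb P_v$ and $\mathbb E_v$ for this walk. Given weights $\omega\in[0,1]^V$, define
$$a(v,u)=\mathbb P_v(u\in R_S),\qquad \ell(u)=\sum_v\omega(v)a(v,u).$$
We call $\ell(u)$ the *load* of $u$. It controls the total effect of row $u$ on the values $\log f(v)$, weighted by $\omega$. The load under the true walk is written $\bar\ell_S(u)$. It can only decrease when $S$ grows.

### 3.2 Selecting the States to Measure

Let $C_0,C_1$ be sufficiently large absolute constants, and set
$$L=\lceil C_0\log(n/\delta)\rceil,\qquad W=600L,\qquad I=WL,\qquad z=\frac1{10IL^2},$$
$$J=\lceil\log_2(2n^2)\rceil,\qquad \sigma=\frac{C_1\Delta\sqrt{J\log(2/\delta)}}{\epsilon}.$$
To *draw a set from* $\lambda\in[0,\infty)^V$, sample independent Poisson variables with means $\lambda(u)$ and keep the states whose variable is positive.

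Algorithm 1 lowers all loads to a target $H$ by repeatedly fixing noisy values at heavily loaded states.

> **Algorithm 1: Cover**
>
> **Inputs:** weights $\omega$, target $H\ge1/2$. **Outputs:** $S$, $y$.
>
> 1. Set $S=\{s\}$ and $y(s)=1$.
> 2. For $j=0,1,\dots$, as long as $M_j:=2n\,2^{-j/L}>H/4$:
>    - Compute $f=\operatorname{Ext}(S,y)$ and the loads $\ell$.
>    - Draw $T$ from $\lambda=(\ell/M_j)^L$.
>    - For $u\in T$, set $y(u)=f(u)e^{\xi(u)}$, with independent $\xi(u)\sim\mathcal N(0,z^2/(2L))$.
>    - Add $T$ to $S$.

Algorithm 1 loses logarithmic factors. Algorithm 2 removes them by producing sets whose average load is constant and whose expected average size, apart from the root, is about $\omega(V)/2$ or less. It uses a rough estimate $y$ of $q$. Below, $\ell_S$ denotes the loads of $(S,y|_S)$.

> **Algorithm 2: Balance**
>
> **Inputs:** weights $\omega$, positive vector $y$ on $V$. **Outputs:** sets $S_1,\dots,S_I$, weights $\omega^+$.
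>
> 1. Let $N=\omega(V)$, and let $B_0$ be the set returned by Cover$(\omega,W)$.
> 2. For $i=1,\dots,I$:
>    - Set $\displaystyle\lambda_i(u)=\frac N{16n}\exp\Big(\frac1W\sum_{j<i}\big(\ell_{T_j\cup B_{i-1}}(u)-64\big)\Big)$.
>    - Draw $T_i$ from $\lambda_i$.
>    - Form $B_i$ by adding to $B_{i-1}$ an independent draw from $\lambda_i/I$.
> 3. Set $S_i=T_i\cup B_I$. Set $\omega^+(s)=0$ and $\omega^+(u)=|\{i:u\in S_i\}|/I$ for $u\neq s$.

### 3.3 Releasing the Solution

Algorithm 3 builds the hierarchy from the bottom and measures it from the top.

> **Algorithm 3: Private solution of a stable system**
>
> **Inputs:** $D,\Delta,\epsilon,\delta$. **Output:** $\hat q$, or "abort".
>
> 1. Let $\omega_0$ be the indicator of $V\setminus\{s\}$. Obtain $y$ from Cover$(\omega_0,1/2)$, and set any undefined entries to $1$.
> 2. For $k=1,\dots,J$, obtain $S_{k,1},\dots,S_{k,I}$ and $\omega_k$ from Balance$(\omega_{k-1},y)$.
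> 3. If $\omega_J(V)>1$, abort. Otherwise set $g_J=q$.
> 4. For $k=J,\dots,0$:
>    - Set $y_k(s)=1$. Where $\omega_k(u)>0$, set $y_k(u)=g_k(u)e^{\xi_k(u)}$, with independent $\xi_k(u)\sim\mathcal N(0,\sigma^2/\omega_k(u))$.
>    - If $k\ge1$, set $g_{k-1}=\frac1I\sum_i\operatorname{Ext}(S_{k,i},y_k|_{S_{k,i}})$.
> 5. Output $\hat q=y_0$.

**Theorem 1 (Solution to Problem 1).** *For every $\Delta$-stable system with $\Delta\le c\epsilon/\log^7(n/\delta)$, Algorithm 3 is $(\epsilon,\delta)$-differentially private. It aborts with probability at most $1/n$, and*
$$\mathbb E\big[d(\hat q,q)\mid\text{no abort}\big]\le\frac{C\Delta\log^{3/2}n\,\sqrt{\log(1/\delta)}}{\epsilon}.$$

If $G$ is the fundamental matrix of a pinned walk, then $a(v,u)=G(v,u)/G(u,u)$ off $S$. Algorithm 3 therefore takes $O(n^3L^5)$ operations, in real arithmetic with exact sampling.

## 4 PRIVATE MARKOV CHAIN MODELS

This section solves Problem 2. Choose any root $s$ and take
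$$A(v,u)=\frac{w_{uv}}{w_v},\qquad q(v)=\frac{\pi(v)/w_v}{\pi(s)/w_s}. \tag{3}$$
The true walk is then the time reversal of $P$.

**Lemma 1 (Stability of the Balance Equations).** *System (3) is $(2/m)$-stable.*

The stationary flow $F_{uv}=q(u)w_{uv}$ is a *circulation*, meaning that inflow equals outflow at each state. We estimate this flow and then restore its balance.

> **Algorithm 4: Private Markov chain model**
>
> **Inputs:** $D,m,\epsilon,\delta$. **Output:** $\tilde P$.
>
> 1. Form $\hat w$ by adding independent Laplace noise of scale $4/(\epsilon m)$ to $\log w_e$ for each $e\in\mathcal E$.
> 2. Run Algorithm 3 on (3) with parameters $(\epsilon/2,\delta)$ to get $\hat q$. If it aborts, compute $\hat q$ from (3) with $\hat w$ in place of $w$.
> 3. Let $\hat F_{uv}=\hat q(u)\hat w_{uv}$. By linear programming, minimize $t$ over circulations $\tilde F$ with $\hat F\le\tilde F\le t\hat F$.
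> 4. Output $\tilde P(u,v)=\tilde F_{uv}/\sum_{x}\tilde F_{ux}$.

**Theorem 2 (Solution to Problem 2).** *Let $m\ge C\log^7(n/\delta)/\epsilon$. Then Algorithm 4 is $(\epsilon,\delta)$-differentially private. Its output is a stochastic matrix with support $\mathcal E$. If $\tilde\pi$ is its stationary distribution and $\alpha=\max\{d(\tilde P,P),d(\tilde\pi,\pi)\}$, then*
$$\mathbb E[\alpha]\le\frac{C\log^{3/2}n\,\sqrt{\log(1/\delta)}}{\epsilon m}.$$

The guarantee covers states of exponentially small stationary probability. It also bounds total variation, since $\|\tilde\pi-\pi\|_{TV}\le\alpha$.

## 5 CONVERGENCE RATE AND PASSAGE TIMES

This section solves Problem 3. We use the $L^2(\pi)$ ergodicity coefficient and the spectral gap (or Poincaré constant):
$$\tau_2(P)^2=\max_f\frac{\operatorname{Var}_\pi(Pf)}{\operatorname{Var}_\pi(f)},\qquad \operatorname{gap}(P)=\min_f\frac{\sum_{u,v}\pi(u)P(u,v)(f(u)-f(v))^2}{2\operatorname{Var}_\pi(f)},$$
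where $f$ is nonconstant. The first gives the standard bound $\|P^t(v,\cdot)-\pi\|_{TV}\le\tau_2^t/(2\sqrt{\pi(v)})$. For a slow chain $\tau_2$ is close to $1$, so a useful guarantee must control its distance from $1$ in relative terms.

**Corollary 1 (Solution to Problem 3).** *In the setting of Theorem 2, $1-\tau_2(\tilde P)^2$ is within a factor $e^{3\alpha}$ of $1-\tau_2(P)^2$, and $\operatorname{gap}(\tilde P)$ is within a factor $e^{3\alpha}$ of $\operatorname{gap}(P)$.*

Theorem 1 can also release transient quantities directly. Fix public rewards $r>0$ and discounts $\gamma\in[0,1]^V$, not all equal to $1$. Let $h$ solve
$$h(v)=r(v)+\sum_uP(v,u)\gamma(u)h(u).$$
A constant $\gamma$ gives the discounted value function. Taking $r\equiv1$, with $\gamma=0$ on a target set and $\gamma=1$ elsewhere, gives the mean first-passage times to that set.

**Corollary 2.** *If $m\ge C\log^7(n/\delta)/\epsilon$, then $h$ can be released with the guarantees of Theorem 1 for $\Delta=2/m$. The error bound does not depend on $r$ or $\gamma$.*

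## 6 LOWER BOUNDS

This section solves Problem 4. Both results use the feasible transitions of Example 1. They require privacy only under replacement of a record within a row, among databases that satisfy Assumption 1.

**Theorem 3 (Solution to Problem 4, Part 1).** *Let $n\ge C$, $\epsilon\ge n^{-1/2}$, and $n^{-10}\le\delta\le\epsilon^2/4$. For every $m\geq1$ and every $(\epsilon,\delta)$-differentially private estimator $\tilde\pi$, some database satisfying Assumption 1 has*
$$\mathbb E[d(\tilde\pi,\pi)]\ge\frac{c\log^{3/2}n\,\sqrt{\log(1/\delta)}}{\epsilon m}.$$

In this range, the error in Theorem 2 is thus optimal in $n$, $m$, $\epsilon$, and $\delta$ simultaneously.

Call an estimator *row-wise* if it is a post-processing of independently generated messages, one per state, where the message for $u$ is an $(\epsilon,\delta)$-differentially private function of the records leaving $u$. This includes the parallel-composition design of Benvenuti et al. [2026], with any choice of mechanism for the rows.

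**Theorem 4 (Solution to Problem 4, Part 2).** *Let $\delta\le\epsilon/4$ and $m\ge1/\epsilon$. For every row-wise estimator $\tilde\pi$, some database satisfying Assumption 1 has*
$$\mathbb E\|\tilde\pi-\pi\|_{TV}\ge c\min\Big\{1,\frac{\sqrt n}{\epsilon m}\Big\}.$$

## 7 CONCLUSION

We have found the optimal relative error for the stationary distribution of a private Markov chain model, once each feasible transition has been observed polylogarithmically often. The error does not depend on mixing, and attaining it requires coordination across rows. The result is asymptotic: the constants and the exponent $7$ in the threshold have not been optimized, and we make no claim about performance on small datasets. The sharp threshold, pure differential privacy, and user-level privacy remain open.

## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

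V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.

K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

A. Benvenuti, B. Fallin, C. Hawkins, B. Bialy, M. Dennis, W. Dixon, and M. Hale. Differentially private data-driven Markov chain modeling. arXiv:2602.22443, 2026.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM TEAC*, 2020.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

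C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

B. Fallin, C. Hawkins, B. Chen, P. Gohari, A. Benvenuti, U. Topcu, and M. Hale. Differential privacy for stochastic matrices using the matrix Dirichlet mechanism. *CDC*, 2023.

Fan, Liu, and Zou. A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.

P. Gohari, B. Wu, C. Hawkins, M. Hale, and U. Topcu. Differential privacy on the unit simplex via the Dirichlet mechanism. *IEEE TIFS*, 2021.

A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

D. Gupta, C. Guzmán, and E. Ullah. Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.

C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

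C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.

A. Sealfon. Shortest paths and distances with differential privacy. *PODS*, 2016.

E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 2015.

A. Tofighi Mohammadi and J. B. Ebrahimi. Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.

---

# SUPPLEMENTARY MATERIAL

## A Technical Lemmas

Fix a $\Delta$-stable system and an ordered adjacent pair $D,D'$. Probabilities refer to the run on $D$. Primed quantities use $D'$ with the same sets and boundary values. Let $U$ be the set of at most four rows where $A\ne A'$. For a given $(S,y)$, write
$$R=R_S,\qquad \mathcal U=\{R\cap U\ne\emptyset\},\qquad p(v)=\mathbb P_v(\mathcal U).$$

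We choose $C_0$, then $C_1$, and then the constant $c$ in Theorem 1. We may therefore take $L/\log(n/\delta)$ larger than, and $\Delta L^7/\epsilon$ smaller than, any required constant.

Call $(S,y)$ *accurate* if $d(y,q|_S)\le1/(10I)$. The pinned walk has density $(y/q)(X_S)/(f/q)(v)$ with respect to the true walk stopped at $S$. By (2), for an accurate pair,
$$\tfrac12\le e^{-1/(5I)}\le\frac{d\mathbb P_v}{d\bar{\mathbb P}_v}\le e^{1/(5I)}\le2. \tag{4}$$

### A.1 Sensitivity

**Lemma 2 (Locality).** *For $y>0$ and $f=\operatorname{Ext}(S,y)$,*
$$|f'(v)-f(v)|\le(e^\Delta-1)f(v)p(v),\qquad |\log(f'(v)/f(v))|\le2\Delta p(v), \tag{5}$$
$$|a'(v,u)-a(v,u)|\le3\Delta\big(\mathbb P_v(u\in R,\ \mathcal U)+a(v,u)p(v)\big). \tag{6}$$
*In particular, $|\ell'-\ell|\le6\Delta\ell$.*

*Proof.* First allow $y\ge0$. Give a path $x_0,\dots,x_t$, stopped on entering $S$, the weight $y(x_t)\prod_{i<t}A(x_i,x_{i+1})$. By (2), $f(v)$ is the total weight of the paths from $v$. When $y>0$, the law $\mathbb P_v$ is proportional to these weights.

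The difference $f'-f$ vanishes on $S$ and satisfies the unprimed equations off $S\cup U$. On $U\setminus S$ its absolute value is at most $(e^\Delta-1)f$. Extending from $S\cup U$ gives
$$|f'(v)-f(v)|\le(e^\Delta-1)\times(\text{weight of paths from }v\text{ that meet }U\text{ before }S). \tag{7}$$
Together with $f'\ge e^{-\Delta}f$, this proves (5).

Inequality (6) is trivial for $u\in S$. For $u\notin S$, let $\kappa=\operatorname{Ext}(S\cup\{u\},\mathbf 1_u)$, so that $a(v,u)f(v)=\kappa(v)f(u)$. Apply (7) to $\kappa$ and to $f$, and split paths at their first visit to $u$. This shows that each of
$$|\kappa'(v)-\kappa(v)|\,f(u)\qquad\text{and}\qquad\kappa(v)\,|f'(u)-f(u)|$$
is at most $(e^\Delta-1)f(v)\,\mathbb P_v(u\in R,\mathcal U)$. Hence
$$|\kappa'(v)f'(u)-\kappa(v)f(u)|\le(e^{2\Delta}-1)f(v)\,\mathbb P_v(u\in R,\mathcal U).$$
Dividing by $f'(v)$ and using (5) for the change in the denominator gives
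$$|a'(v,u)-a(v,u)|\le e^\Delta\big[(e^{2\Delta}-1)\mathbb P_v(u\in R,\mathcal U)+(e^\Delta-1)a(v,u)p(v)\big].$$
This implies (6) for $\Delta\le1/10$. □

Say that $\lambda\ge0$ is *$\Lambda$-short for $S$* if
$$\bar{\mathbb E}_v(\lambda(R_S)-\Lambda)_+\le\Lambda/n\quad\text{for every }v.$$
This property survives enlarging $S$, decreasing $\lambda$, and scaling $\lambda$ and $\Lambda$ together. Starting the walk at $u$ shows that it implies $\lambda(u)\le2\Lambda$ for $u\notin S$.

**Lemma 3 (Random Sets Stop Walks).** *Let $T$ be drawn from $\lambda$. Then $\mathbb E_T\bar{\mathbb E}_v\lambda(R_{S\cup T})\le1$ for every $v$. Moreover, $\lambda$ is $L$-short for $S\cup T$ except with probability $n^2e^{-L}$.*

*Proof.* Fix a trajectory of the true walk, and list its distinct states in order of first visit. If $\lambda(R_{S\cup T})>x$, then $T$ misses the shortest initial segment of mass greater than $x$. This has probability at most $e^{-x}$. Integrating gives the first claim, and also $\mathbb E_T\bar{\mathbb E}_v(\lambda(R_{S\cup T})-L)_+\le e^{-L}$. Markov's inequality and a union bound over $v$ give the second claim. □

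**Lemma 4 (Joint Sensitivity of Loads).** *Suppose that $(S,y)$ is accurate, that $\ell\le K$ with $K\ge1/4$, and that $\lambda$ is $\Lambda$-short for $S$. Then*
$$\sum_u\lambda(u)|\ell'(u)-\ell(u)|=O(\Delta\Lambda K),\qquad\sum_u\lambda(u)\ell(u)p(u)=O(\Lambda K).$$

*Proof.* By (4),
$$\mathbb E_v[\lambda(R)\mathbf 1_{\mathcal U}]\le\Lambda p(v)+2\Lambda/n,\qquad \mathbb E_v\lambda(R)\le2\Lambda.$$
Also $\sum_v\omega(v)p(v)\le\sum_{u\in U}\ell(u)\le4K$. By (6), the first sum is at most
$$3\Delta\sum_v\omega(v)\big(\mathbb E_v[\lambda(R)\mathbf 1_{\mathcal U}]+p(v)\,\mathbb E_v\lambda(R)\big)=O(\Delta\Lambda K).$$
The strong Markov property gives $a(v,u)p(u)\le\mathbb P_v(u\in R,\mathcal U)$. The second sum is therefore at most $\sum_v\omega(v)\mathbb E_v[\lambda(R)\mathbf 1_{\mathcal U}]=O(\Lambda K)$. □

### A.2 Privacy Accounting

We use the standard moment method [Abadi et al., 2016; Bun and Steinke, 2016]. The *transcript* consists of all Poisson variables and the logarithms of all noisy values. It determines every set, every weight vector, and the output.

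Put $\theta=2\log(2/\delta)/\epsilon$, so that $1\le\theta\le2L/\epsilon$. Given the transcript so far, let the next step have laws $\mu,\mu'$ under $D,D'$. Define its *cost* as $\theta^{-2}\log\mathbb E_\mu(d\mu/d\mu')^\theta$.

**Lemma 5 (Costs).**

1. *Independent Gaussians with variances $\sigma_u^2$, whose means shift by $x_u$, cost at most $\sum_ux_u^2/\sigma_u^2$.*
2. *A draw from $\lambda$, where $\lambda'(u)=\lambda(u)e^{x_u}$ and $\theta|x_u|\le1$, costs at most $2\sum_u\lambda(u)x_u^2$.*
3. *Suppose that for every ordered adjacent pair, the total cost is at most $\rho:=\epsilon^2/(4\log(2/\delta))$ with probability at least $1-\delta/2$. Then the transcript is $(\epsilon,\delta)$-differentially private.*

*Proof.* The logarithmic moment of a Gaussian coordinate is $\theta(\theta+1)x_u^2/(2\sigma_u^2)$. That of a Poisson coordinate is
$$\lambda(u)\big(e^{-\theta x_u}-1+\theta(e^{x_u}-1)\big)\le2\theta^2\lambda(u)x_u^2.$$
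These prove the first two parts.

For the third, let $Y$ be the log-likelihood ratio of the whole transcript. By successive conditioning, $\exp(\theta Y-\theta^2\cdot\text{total cost})$ has mean $1$. Therefore
$$\mathbb P(Y>\epsilon)\le\delta/2+e^{-\theta\epsilon+\theta^2\rho}=\delta.$$
On the complementary event the likelihood ratio is at most $e^\epsilon$. □

### A.3 The Selection Procedures

**Lemma 6 (Cover).** *Let $N=\omega(V)$. There is an event $\mathcal G$ of probability $1-O(n^2L^2e^{-L})$ on which Algorithm 1 returns an accurate pair with $\bar\ell_S\le H$, at total cost $O(\Delta^2L^{12})$. Moreover, $\mathbb E[(|S|-1)\mathbf 1_{\mathcal G}]\le136LN/H$.*

*Proof.* There are at most $\lceil L\log_2(16n)\rceil\le L^2$ rounds. A subscript $j$ refers to the start of round $j$, including the index at which the loop stops, and $T_j$ is the set drawn in that round. Call round $j$ *good* if:

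- all its Gaussian noises have absolute value at most $z$;
- $\lambda_j$ is $L$-short for $S_{j+1}$;
- $\sum_{u\in T_j}p_j(u)\le2\sum_u\lambda_j(u)p_j(u)+L$.

Given the past, these fail with probabilities at most $2ne^{-L}$, $n^2e^{-L}$, and $e^{-L}$. The last bound follows from $\mathbb E\exp(\sum_{u\in T_j}p_j(u))\le\exp(2\sum_u\lambda_j(u)p_j(u))$. Let $\mathcal G$ be the event that every round is good.

*Loads.* We have $f_j=\operatorname{Ext}(S_{j+1},f_j|_{S_{j+1}})$, so a good round gives $d(f_{j+1},f_j)\le z$. Since $f_0=q$ and $L^2z=1/(10I)$, the pair stays accurate as long as the rounds are good.

After a good round, the new pinned walk has density at most $e^{2z}$ with respect to the old one stopped at $S_{j+1}$. Thus
$$\ell_{j+1}\le e^{2z}\ell_j,\qquad\lambda_{j+1}\le2e^{2zL}\lambda_j\le4\lambda_j. \tag{8}$$
Hence $\lambda_j$ is $4L$-short for $S_j$ whenever the preceding rounds are good. This holds for $j=0$ as well, because $\ell_0\le n=M_0/2$ gives $\lambda_0(V)\le n2^{-L}\le1$.

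It follows that $\lambda_j\le8L\le2^L$, and so $\ell_j\le2M_j$. When the loop stops, (4) gives $\bar\ell_S\le4M_j\le H$.

*Cost.* Work on $\mathcal G$ and drop the subscript $j$. Call $u$ *light* if $\ell(u)\le M/2$. The light states have total $\lambda$-mass at most $1$.

By Lemma 2, $\ell$ and $\ell'$ have the same zeros. Elsewhere, $x_u=L\log(\ell'(u)/\ell(u))$ satisfies
$$|x_u|\le2L\,|\ell'(u)-\ell(u)|/\ell(u)\le12L\Delta\le1/\theta.$$
Separate the light states and apply Lemma 4 with $\Lambda=4L$ and $K=2M$:
$$\sum_u\lambda(u)|x_u|\le12L\Delta+\frac{4L}M\sum_u\lambda(u)|\ell'(u)-\ell(u)|=O(\Delta L^2),$$
$$\sum_u\lambda(u)p(u)\le1+\frac2M\sum_u\lambda(u)\ell(u)p(u)=O(L).$$
The draw therefore costs $O(\Delta^2L^3)$. By (5), the noisy values cost at most
$$\frac{8L\Delta^2}{z^2}\sum_{u\in T}p(u)=O(\Delta^2L^{10}),$$
since $1/z=O(L^4)$. Summing over the rounds gives $O(\Delta^2L^{12})$.

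*Size.* For a light state, $\lambda_j(u)\le2^{1-L}\ell_j(u)/M_j$. Since $\sum_u\ell_j(u)\le nN$, the light states have $\lambda_j$-mass at most $N/M_j$. In round $0$ every state is light.

In a later round, the other states have mass at most
$$\frac2{M_j}\sum_u\lambda_j(u)\ell_j(u)=\frac2{M_j}\sum_v\omega(v)\,\mathbb E_v\lambda_j(R_{S_j}).$$
If the preceding rounds are good, (4) and (8) give $\mathbb E_v\lambda_j(R_{S_j})\le8\,\bar{\mathbb E}_v\lambda_{j-1}(R_{S_j})$. By Lemma 3, the right side has expectation at most $8$. Therefore $\mathbb E[|T_j|\mathbf 1_{\mathcal G}]\le17N/M_j$. Finally,
$$\sum_j\frac1{M_j}\le\frac{4/H}{1-2^{-1/L}}\le\frac{8L}H.\qquad\square$$

**Lemma 7 (Balance).** *Suppose $d(y,q)\le1/(10I)$. There is an event $\mathcal G$ of probability $1-O(n^2L^2e^{-L})$ on which Algorithm 2 has total cost $O(\Delta^2L^{12})$ and*
$$\frac1I\sum_{i=1}^I\bar\ell_{S_i}(u)\le65\quad\text{for all }u. \tag{9}$$
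*Moreover, $\mathbb E[\omega^+(V)\mathbf 1_{\mathcal G}]\le N/2$.*

*Proof.* If $N=0$, all loads vanish and all draws are empty, so assume $N>0$. Condition on a run of Cover that lies in the event of Lemma 6. Then $\bar\ell_{B_0}\le W$.

*Potential.* For $1\le i\le I+1$, define $\bar\lambda_i$ by the formula for $\lambda_i$, with true loads in place of pinned loads. By (4), the two exponents differ by at most $I(e^{1/(5I)}-1)\le\log2$. Hence $\lambda_i$ and $\bar\lambda_i$ are within a factor $2$.

True loads decrease as sets grow, and $e^x\le1+2x$ on $[0,1]$. Thus
$$\bar\lambda_{i+1}\le\bar\lambda_i\exp\Big(\frac{\bar\ell_{T_i\cup B_0}-64}W\Big)\le e^{-64/W}\bar\lambda_i\Big(1+\frac{2\bar\ell_{T_i\cup B_0}}W\Big). \tag{10}$$
Given the past, Lemma 3 yields
$$\mathbb E\sum_u\bar\lambda_i(u)\bar\ell_{T_i\cup B_0}(u)\le2\sum_v\omega(v)\,\mathbb E\,\bar{\mathbb E}_v\lambda_i(R_{T_i\cup B_0})\le2N.$$
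So $\Phi_i=\bar\lambda_i(V)$ satisfies $\mathbb E\Phi_{i+1}\le e^{-64/W}(\mathbb E\Phi_i+4N/W)$. Since $\Phi_1=N/16$, induction gives
$$\mathbb E\Phi_i\le N/16\quad\text{for all }i. \tag{11}$$

Let $\mathcal G$ be the event that Cover succeeds, that $\Phi_{I+1}\le e^LN/(16n)$, and that $\lambda_i/I$ is $L$-short for $B_i$ for every $i$. By (11), Markov's inequality, and Lemma 3, it has the stated probability.

*Loads.* On $\mathcal G$, the exponent in $\bar\lambda_{I+1}(u)$ is at most $L$ for every $u$. That is, $\sum_i(\bar\ell_{S_i}(u)-64)\le WL=I$, which is (9).

*Size.* We have $\omega^+(V)\le(|B_0|-1)+\frac1I\sum_i|T_i|+|B_I\setminus B_0|$. By Lemma 6, the first term contributes at most $136N/600\le N/4$ to $\mathbb E[\omega^+(V)\mathbf 1_{\mathcal G}]$. By (11), each of the other two contributes at most $N/8$.

*Cost.* Round $1$ costs nothing, since $\lambda_1$ is determined by the transcript. For $i\ge2$, the first inequality in (10) gives $\lambda_i\le4e\lambda_{i-1}\le11\lambda_{i-1}$. On $\mathcal G$, therefore, $\lambda_i$ is $11IL$-short for $B_{i-1}$, and hence for every $T_j\cup B_{i-1}$. The pinned loads of these sets are at most $2W$.

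For $x_u=\log(\lambda_i'(u)/\lambda_i(u))$, Lemmas 2 and 4 now give
$$|x_u|\le12I\Delta\le1/\theta,\qquad\sum_u\lambda_i(u)|x_u|\le\frac IW\cdot O(\Delta\cdot IL\cdot W)=O(\Delta I^2L).$$
The two draws of a round cost $O(\Delta^2I^3L)$, so all $I$ rounds cost $O(\Delta^2L^9)$. Adding the cost of Cover completes the proof. □

## B Omitted Proofs

### B.1 Proof of Theorem 1

*Selection.* On the event of Lemma 6, the first call to Cover ends with $\bar\ell_S\le1/2$. A state outside $S$ would have load at least $1$ from its own walk. Hence $S=V$ and $d(y,q)\le1/(10I)$, so Lemma 7 applies to each call to Balance.

Let $\mathcal G_k$ be the event that this first call and the first $k$ calls to Balance succeed. Since $J+1\le L$,
$$\mathbb P(\mathcal G_J^c)=O(n^2L^3e^{-L})\le\min\{\delta/4,\ 1/(2n)\}.$$
By induction, $\mathbb E[\omega_k(V)\mathbf 1_{\mathcal G_k}]\le n2^{-k}$. The probability of aborting is therefore at most $n2^{-J}+1/(2n)\le1/n$. On $\mathcal G_J$, Steps 1 and 2 cost $O(\Delta^2L^{13})\le\rho/2$.

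*Accuracy.* Fix any outcome of Steps 1 and 2 that does not lead to an abort. Define a Markov chain $Z_0,\dots,Z_J$ as follows. Given $Z_{k-1}$, choose $i$ uniformly and run the true walk from $Z_{k-1}$ until it enters $S_{k,i}$. Let $Z_k$ be the entry point. Whatever the initial state,
$$\mathbb P(Z_k=u)\le\omega_k(u)\qquad(u\ne s). \tag{12}$$
Set $\xi_k(s)=0$. Downward induction using (2) gives
$$\frac{y_k(v)}{q(v)}=\mathbb E_Z\Big[\exp\sum_{j=k}^J\xi_j(Z_j)\ \Big|\ Z_k=v\Big]. \tag{13}$$

Let $b=\sum_k\max_u|\xi_k(u)|$ and $\Gamma_v=\mathbb E_Z[\sum_k\xi_k(Z_k)\mid Z_0=v]$. By Jensen's inequality and Hoeffding's lemma,
$$\Gamma_v\le\log(\hat q(v)/q(v))\le\Gamma_v+b^2/2.$$
As a function of the noise, $\Gamma_v$ is a centered Gaussian. By (12), its variance is
$$\sum_k\ \sum_{u:\,\omega_k(u)>0}\mathbb P(Z_k=u\mid Z_0=v)^2\,\frac{\sigma^2}{\omega_k(u)}\le(J+1)\sigma^2.$$
Thus $\mathbb E\max_v|\Gamma_v|=O(\sigma\log n)$.

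Every positive weight is at least $1/I$, so $\mathbb Eb^2=O(J^2I\sigma^2\log n)$. This is also $O(\sigma\log n)$, because $J^2I\sigma=O(\Delta L^5/\epsilon)=O(1)$. Substituting the value of $\sigma$ gives the error bound.

*Privacy.* Except with probability $2nLe^{-L}\le\delta/4$, we have $b\le L\sigma\sqrt{2LI}\le\log2$. By (13), every ratio $y_k/q$ then lies in $[1/2,2]$. Assume this event and $\mathcal G_J$.

Level $J$ costs at most $\omega_J(V)\Delta^2/\sigma^2\le\Delta^2/\sigma^2$. For $k<J$, put
$$\bar p_k(v)=\frac1I\sum_i\bar{\mathbb P}_v(R_{S_{k+1,i}}\cap U\ne\emptyset).$$
By (7), $|g_k'-g_k|\le2(e^\Delta-1)q\,\bar p_k$. Also $g_k\ge q/2$ and $g_k'\ge e^{-\Delta}g_k$. Hence $|\log(g_k'/g_k)|\le8\Delta\bar p_k$.

By (9) and $|U|\le4$, we have $\sum_v\omega_k(v)\bar p_k(v)\le260$. Level $k$ therefore costs at most
$$\frac{64\Delta^2}{\sigma^2}\sum_v\omega_k(v)\bar p_k(v)^2\le\frac{64\cdot260\,\Delta^2}{\sigma^2}.$$
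For large $C_1$, the $J+1$ levels together cost at most $\rho/2$. The total cost is thus at most $\rho$ with probability at least $1-\delta/2$, and Lemma 5 applies. □

### B.2 Proof of Lemma 1

Adjacent databases change at most two weights, and $\sum_e|\log(w_e'/w_e)|\le2/m$. Changing $w_{uv}$ affects only rows $u$ and $v$ of $A$, which gives the first condition of Definition 3.

For the second, fix $S$ and $y\ge0$, and contract $S$ to one state $*$. Keep the rates $w_{uv}$ outside $S$, and set
$$w_{v*}=\sum_{u\in S}w_{vu},\qquad w_{*v}=\sum_{u\in S}y(u)w_{uv}.$$
The equations for $f=\operatorname{Ext}(S,y)$ are the balance equations for these rates, with mass $1$ at $*$.

Let $\mathcal Z_v$ be the sum, over spanning trees directed toward $v$, of the product of their rates. The Markov chain tree theorem [Anantharam and Tsoucas, 1989] states that $(\mathcal Z_v)$ solves the balance equations. This is a polynomial identity, so it remains valid when some rates vanish. Every state can reach $*$, so $\mathcal Z_*>0$ and $f(v)=\mathcal Z_v/\mathcal Z_*$.

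Each $\mathcal Z_v$ is affine in any one weight $w_e$, with nonnegative coefficients. Multiplying $w_e$ by $t\ge1$ therefore multiplies both numerator and denominator by factors in $[1,t]$. It multiplies $f(v)$ by a factor in $[1/t,t]$. Apply this to each changed weight in turn. □

### B.3 Proof of Theorem 2

Step 1 is $\epsilon/2$-differentially private, because $\log w$ has $\ell_1$ sensitivity at most $2/m$. By Lemma 1 and Theorem 1, the call to Algorithm 3 is $(\epsilon/2,\delta)$-differentially private. Everything else is post-processing.

There are at most $n^2$ Laplace variables, so $\mathbb E\,d(\hat w,w)=O(\log n/(\epsilon m))$. After an abort, the tree formula gives $d(\hat q,q)\le2n\,d(\hat w,w)$. An abort has probability at most $1/n$ and is independent of $\hat w$. Hence $\beta=d(\hat F,F)\le d(\hat q,q)+d(\hat w,w)$ satisfies
$$\mathbb E\beta=O\Big(\frac{\log^{3/2}n\,\sqrt{\log(1/\delta)}}{\epsilon m}\Big).$$

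The circulation $e^\beta F$ is feasible in Step 3 with $t=e^{2\beta}$. Therefore $e^{-\beta}F\le\tilde F\le e^{3\beta}F$. Normalizing the rows of a circulation with support $\mathcal E$ gives a chain whose stationary distribution is proportional to the row sums. Applied to $F$, this gives $P$ and $\pi$. Applied to $\tilde F$, it gives $\tilde P$ and $\tilde\pi$. Thus $\alpha\le4\beta$. □

### B.4 Proof of Corollary 1

The law of total variance gives
$$1-\tau_2(P)^2=\min_f\frac{\sum_u\pi(u)\operatorname{Var}_{P(u,\cdot)}(f)}{\operatorname{Var}_\pi(f)}.$$
Since $\operatorname{Var}_\mu(f)=\min_x\sum_v\mu(v)(f(v)-x)^2$, a relative error $\alpha$ in $\mu$ changes the variance by at most a factor $e^\alpha$. In this formula and in the definition of the gap, the numerator therefore changes by at most a factor $e^{2\alpha}$ and the denominator by at most $e^\alpha$. □

### B.5 Proof of Corollary 2

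Add a new root $s$, and set $A(v,s)=r(v)$ and $A(v,u)=P(v,u)\gamma(u)$ for $u\in V$. The matrix $P\operatorname{diag}(\gamma)$ has spectral radius below $1$, so this is a system with positive solution $q=(1,h)$. Changing one weight $w_{vx}$ affects only row $v$.

Fix $S$ and $y\ge0$, and let $f=\operatorname{Ext}(S,y)$. If $v\in S$, then $f$ does not change. Otherwise write $f=g+\kappa f(v)$, where $g$ extends $y$ with the value $0$ at $v$, and $\kappa=\operatorname{Ext}(S\cup\{v\},\mathbf 1_v)$. Neither depends on row $v$. We have $g\ge0$, and $0\le\kappa\le1$ because $\kappa$ is a discounted hitting probability. The equation at $v$ gives
$$f(v)=\frac{\sum_uw_{vu}\big(r(v)y(s)+\gamma(u)g(u)\big)}{\sum_uw_{vu}\big(1-\gamma(u)\kappa(u)\big)}.$$
The denominator is nonzero by uniqueness of the extension. Both sums have nonnegative coefficients. Multiplying one weight by $t\ge1$ thus multiplies $f(v)$, and hence every entry of $f$, by a factor in $[1/t,t]$. The system is $(2/m)$-stable, and Theorem 1 applies with $n+1$ states. □

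### B.6 Proof of Theorem 3

We use the following case of Harrison and Leeman [2026, Theorem 1]. Suppose $\delta\le\min\{\epsilon,1/4\}$, $\epsilon\le1$, and $k\epsilon\ge C$. Then every $(\epsilon,\delta)$-differentially private mechanism for the prefix sums of $k$ bits has, on some input, expected maximum error at least
$$\frac c\epsilon\log^{3/2}(k\epsilon)\sqrt{1+\min\{\log(k\epsilon),\log(\epsilon/\delta)\}}.$$
This holds even if the mechanism sees all the bits in advance.

Take $k=n-1$ and encode the bits as in Example 1. All counts are at least $m$, and flipping a bit replaces one record within a row. By (1), the numbers
$$\frac{\log(\tilde\pi(j)/\tilde\pi(0))}{\log(1+1/m)}$$
are private estimates of the prefix sums, with maximum error at most $4m\,d(\tilde\pi,\pi)$. In the stated range, $\log(k\epsilon)=\Omega(\log n)$, and both terms in the minimum are $\Omega(\log(1/\delta))$. The claim follows. □

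### B.7 Proof of Theorem 4

Let $k=\lfloor1/\epsilon\rfloor$ and $\eta=\log(1+k/m)$, so that $1/(4\epsilon m)\le\eta\le1$. Put $n_0=\min\{n-2,\lfloor\eta^{-2}\rfloor\}$ and $t=\eta\sqrt{n_0}$. Then
$$c\min\{1,\sqrt n/(\epsilon m)\}\le t\le1.$$

Draw independent uniform signs $x_1,\dots,x_{n_0}$. In row $i$, give the forward and backward transitions the counts $(m+k,m)$ if $x_i=1$, and $(m,m+k)$ otherwise. Give the loops at $0$ and $n-1$ a common count $K$, and give all other feasible transitions the count $m$. By detailed balance, as $K\to\infty$ and uniformly in the signs,
$$\pi(0)\to\varphi(X),\qquad\text{where }X=\eta\sum_ix_i\text{ and }\varphi(x)=\frac1{1+e^x}.$$

The two versions of row $i$ differ by $k$ replacements. By group privacy, their message laws satisfy the privacy inequality with parameters $(1,\delta_1)$, where $\delta_1\le(e-1)\delta/\epsilon\le0.43$. Their total variation distance is then at most $1-(1-\delta_1)/e\le4/5$. We can therefore generate each message by first marking its row as *erased*, independently and with probability $1/5$, where the message of an erased row has a law that does not depend on its sign.

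Write $X=X_1+X_2$, where $X_2$ is the contribution of the erased rows. Negating all erased signs leaves the law of the output unchanged. Since $|\varphi'(x)|\ge e^{-|x|}/4$,
$$\mathbb E|\tilde\pi(0)-\varphi(X)|\ge\tfrac12\,\mathbb E|\varphi(X_1+X_2)-\varphi(X_1-X_2)|\ge\tfrac14\,\mathbb E\big[|X_2|e^{-|X_1|-|X_2|}\big].$$

We have $\mathbb EX_2^2=t^2/5$, $\mathbb EX_2^4\le3t^4$, and $\mathbb EX_1^2\le1$. By the Paley–Zygmund and Chebyshev inequalities, the events $|X_2|\ge t/4$ and $|X_1|+|X_2|\le C$ hold together with probability bounded below by an absolute constant. The last expectation is thus at least $ct$, uniformly in $K$. For sufficiently large $K$, some choice of signs gives
$$\mathbb E\|\tilde\pi-\pi\|_{TV}\ge\mathbb E|\tilde\pi(0)-\pi(0)|\ge ct/8.\qquad\square$$
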